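# On the barrier $\gamma\sim h^{-2k/(k+1)}$ for penalized gradient constraints on unstructured meshes

Claude

*Autonomous unpublished manuscript*

A constraint $b\cdot\nabla u=g$ on a control $u\in H^1$ can be enforced by a quadratic penalty with parameter $\gamma\to\infty$ and discretized by Lagrange elements of degree $k$ and mesh size $h$. For smooth optimal controls, $\gamma h^{2k}\to0$ suffices for convergence. This paper shows that for variable fields $b$, the decisive quantity is $\gamma h^{2k/(k+1)}$. If it stays bounded, the discrete controls converge on shape-regular meshes for every Lipschitz field and every feasible $g\in H^1$. On unstructured meshes of a cube, i.e. quasi-uniform meshes whose neighboring facets are uniformly non-coplanar, its boundedness is also necessary for convergence for all such fields. In three dimensions, the exponent is already sharp for quadratic polynomial fields, because of a Lavrentiev gap.

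The same barrier appears for every smooth, nowhere vanishing, divergence-free field of positive entropy on the three-torus. For the penalized minimal-norm problem with $\gamma=h^{-\beta}$ on unstructured meshes, the energy error decays algebraically if $\beta<2k/(k+1)$. If $\beta>2k/(k+1)$, it is at least $|\log h|^{-1/2-o(1)}$ for all smooth $g$ outside a proper linear subspace.

**Keywords:** Anisotropic diffusion, Control gradient constraints, Lavrentiev gap, Locking, Penalty methods

**MSC:** 37D25, 49M25, 65N12, 65N30

## 1 Introduction

Deng et al. [2018] studied elliptic optimal control problems whose control belongs to $H^1(\Omega)$ and satisfies $b\cdot\nabla u=g$. Since Lagrange multipliers may fail to exist, they proposed to penalize the constraint. They also found that this can fail after discretization: on a non-aligned triangulation, a continuous piecewise affine function with one vanishing partial derivative is globally affine. As a remedy, they suggested elements of higher degree and a mesh which is refined as the penalty parameter grows. How fast the parameter may grow was left open.

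The penalized problem is a strongly anisotropic diffusion problem, for which locking was analyzed by Babuška and Suri [1992]. If the optimal control lies in $H^{k+1}$, comparison with its interpolant gives convergence whenever $\gamma\to\infty$ and $\gamma h^{2k}\to0$. This suggests that any power of $1/h$ becomes admissible for large $k$. High order discretizations are used for this reason to compute heat transport in magnetized plasmas, see Günter et al. [2007] and Meier et al. [2010]. Drivas et al. [2022] analyze the continuous limit for integrable and nearly integrable magnetic fields. Chaotic fields are treated heuristically by Rechester and Rosenbluth [1978] and numerically by Paul et al. [2021].

The present paper shows that for variable fields, $2k$ has to be replaced by
$$\beta_k:=\frac{2k}{k+1}<2 .$$
There are three results.

1. The method converges for all Lipschitz fields and feasible $g\in H^1$ if $\gamma h^{\beta_k}$ is bounded. On unstructured meshes of a cube in any dimension $d\ge2$, it converges for all these data *only* if $\gamma h^{\beta_k}$ is bounded (Theorems 5.1 and 5.2).
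2. Smoothness of the field does not improve the exponent for $d=3$. For each $\beta>\beta_k$, an explicit quadratic field makes the rule $\gamma=h^{-\beta}$ fail on unstructured meshes for generic targets. For $\beta>2$, one such field makes it fail for every degree and on all quasi-uniform meshes (Theorem 6.1).
3. In a periodic model problem, $\beta_k$ separates algebraic from at best logarithmic accuracy on unstructured meshes. This holds for *every* smooth, nowhere vanishing, divergence-free field of positive entropy on the three-torus, and for all smooth data outside a proper subspace (Theorem 7.2). Neither uniform hyperbolicity nor a mixing rate is assumed.

No earlier proof of these statements seems to be available, but several ingredients are classical. The convergence proof combines the commutator argument of Friedrichs [1944] with the inward mollification of Ern and Guermond [2016]. A similar balance of smoothing and discretization errors occurs for difference schemes with rough data, see Brenner et al. [1975]. Ball and Knowles [1987] observed that Lavrentiev gaps obstruct conforming methods. Section 7 implements Hopf's ergodicity argument through the localization principle of Tartar [1990].

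Sections 2 and 3 fix the problem and the notation. Section 4 extends the rigidity lemma of Deng et al. to a quantitative estimate for all degrees. The three results are proved in Sections 5, 6, and 7, respectively.

## 2 Problem statement

Set $Xu:=b\cdot\nabla u$. After elimination of the state, the problem reads
$$J(u):=\tfrac12\|\mathrm Su-y_{\rm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2\to\min,\qquad Xu=g\ \text{ a.e. on }\Omega. \tag{P}$$

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz polyhedron. The operator $\mathrm S\colon H^1(\Omega)\to L^2(\Omega)$ is linear, bounded, and injective. Moreover, $\lambda>0$, $y_{\rm d}\in L^2(\Omega)$, $g\in H^1(\Omega)$, the field $b$ is Lipschitz on $\overline\Omega$, and (P) is feasible.*

The solution operator of a well-posed elliptic equation with distributed control has these properties. The unique solution of (P) is denoted by $\bar u$.

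Fix $k\ge1$ and a sequence of shape-regular simplicial meshes with maximal diameters $h\to0$. Let $V_h$ be the space of continuous piecewise polynomials of degree at most $k$. Given positive parameters $\gamma=\gamma_h\to\infty$, the discrete control $u_h$ is the unique solution of
$$J(v)+\tfrac\gamma2\|Xv-g\|_{L^2(\Omega)}^2\to\min_{v\in V_h}. \tag{P$_h$}$$

## 3 Notation and preliminary results

### 3.1 Norms and meshes

The norms of $L^2$ and $H^j$ are written as $\|\cdot\|$ and $\|\cdot\|_j$, and $\|\cdot\|_A$ is the norm of $L^2(A)$. The polynomials of degree at most $k$ form the space $\mathbb P_k$. Constants $c,C>0$ do not depend on $h$ or $\gamma$. Faces of dimension $d-1$ and $d-2$ are called facets and ridges, respectively.

**Definition 3.1.** *The meshes are called* unstructured *if they are quasi-uniform and there is $\theta_0>0$ with the following property. Whenever two distinct facets share a ridge at distance more than $2h$ from $\partial\Omega$, their hyperplanes meet at an angle of at least $\theta_0$.*

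This condition does not involve $b$. For an example, take the uniform Kuhn triangulations of a cube or torus. Move the interior vertices by small generic displacements which scale with $h$ and repeat with period three. The $d+1$ vertices of two neighboring facets are then affinely independent, and only finitely many configurations occur.

### 3.2 Detecting a wrong limit

If $g=0$, comparison with $v=0$ gives
$$\|u_h\|_1+\gamma^{1/2}\|Xu_h\|\le C. \tag{1}$$

**Lemma 3.2.** *Let $g=0$, and let $\Lambda\in H^1(\Omega)^\star$ not vanish identically on $\ker X$. Then $\Lambda(\bar u)\ne0$ for all $y_{\rm d}$ outside a closed hyperplane of $L^2(\Omega)$. For these targets, $\liminf\|u_h-\bar u\|>0$ along any subsequence with $\Lambda(u_h)\to0$.*

*Proof.* Put $a(u,v):=(\mathrm Su,\mathrm Sv)+\lambda(u,v)_{H^1}$. The control $\bar u\in\ker X$ is determined by $a(\bar u,z)=(y_{\rm d},\mathrm Sz)$ for all $z\in\ker X$. If $z\in\ker X$ is $a$-orthogonal to all optimal controls, then $\mathrm Sz=0$, so $z=0$. Thus the bounded linear map $y_{\rm d}\mapsto\bar u$ has dense range in $\ker X$, which proves the first claim. By (1), convergence of a subsequence to $\bar u$ in $L^2$ implies weak convergence in $H^1$. This proves the second claim. □

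## 4 Rigidity of finite element functions

On an unstructured mesh, one directional derivative controls the distance of a finite element function from a single polynomial.

**Lemma 4.1.** *Let the meshes be unstructured, let $b\in W^{N,\infty}$ for some $N\ge1$, and fix $b_0>0$. Let $Q$ be a cube of side $\delta\ge h$ whose $5h$-neighborhood $Q^*$ lies in $\Omega$, and suppose that $|b|\ge b_0$ on $Q^*$. For small $h$ and all $v\in V_h$,*
$$\min_{P\in\mathbb P_k}\|v-P\|_Q\le C\,\frac{\delta^{k+1}}{h^k}\Big(\|Xv\|_{Q^*}+h^N\|\nabla v\|_{Q^*}\Big).$$
*The constant and the bound on $h$ do not depend on $Q$.*

*Proof.* Set $G:=|Xv|+h^N|\nabla v|$, and let $p_T$ be the polynomial representing $v$ on an element $T$.

*Step 1: jumps.* Let a facet $F$ meet $Q$ at $x_F$. Put $B:=B(x_F,2h)$ and $e:=b(x_F)$, and let $\tilde b$ be the Taylor polynomial of $b$ at $x_F$ of degree $N-1$. For elements $T$ meeting $F$, equivalence of norms on polynomials gives
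$$\|\tilde b\cdot\nabla p_T\|_B\le C\|\tilde b\cdot\nabla p_T\|_T\le C\|G\|_B .$$

By shape regularity, $F$ has a ridge $\sigma$ such that the projection of $e$ onto the normal plane of $\sigma$ has length at least $c$. The normals of the facets around $\sigma$ lie in this plane, and the lines which they span are separated by angles of at least $\theta_0$. Hence all but at most one of these unit normals satisfy $|e\cdot n|\ge c'$.

Let $T\cap T'$ be a facet around $\sigma$ with this property. The polynomial $q:=p_T-p_{T'}$ vanishes on its hyperplane. Integration along $e$ and equivalence of norms yield
$$\|\nabla q\|_B\le C\|e\cdot\nabla q\|_B\le C\|G\|_B+Ch\|\nabla q\|_B .$$
Thus $\|\nabla q\|_B\le C\|G\|_B$ for small $h$. The differences $q$ around $\sigma$ sum to zero, so this bound also holds for the exceptional facet. In particular, it holds for $F$. By inverse inequalities, the jumps across $F$ satisfy
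$$h^{-1/2}\|[\partial^\mu v]\|_F\le Ch^{-|\mu|}\|G\|_B,\qquad|\mu|\le k. \tag{2}$$

*Step 2: integration.* Let $w$ be a possibly discontinuous piecewise polynomial with mean $w_Q$ on $Q$ and elementwise gradient $\nabla_hw$. Then
$$\|w-w_Q\|_Q^2\le C\delta^2\Big(\|\nabla_hw\|_Q^2+h^{-1}\sum_{F\cap Q\neq\emptyset}\|[w]\|_F^2\Big). \tag{3}$$
This follows from the usual finite volume argument. Write $w(x+y)-w(x)$ as an integral along the connecting segment plus at most $C\delta/h$ jumps. Apply the Cauchy-Schwarz inequality and integrate over $x,x+y\in Q$. For fixed $y$, the squared jump across $F$ integrates to at most $|y|\,\|[w]\|_F^2$.

Choose $P\in\mathbb P_k$ such that all elementwise derivatives of $v-P$ up to order $k$ have mean zero on $Q$. Let $m_j$ be the $L^2(Q)$-norm of those of order $j$. Then $m_{k+1}=0$, and (2) and (3) give
$$m_j\le C\delta\big(m_{j+1}+h^{-j}\|G\|_{Q^*}\big),\qquad 0\le j\le k.$$
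Since $\delta\ge h$, it follows that $m_0\le C\delta^{k+1}h^{-k}\|G\|_{Q^*}$. □

Fix $\rho\in C_0^\infty(B(0,1))$ with $\rho*P=P$ for all $P\in\mathbb P_k$, and set $\rho_\delta:=\delta^{-d}\rho(\cdot/\delta)$. Suppose that $|b|\ge b_0$ everywhere and that $A\Subset\Omega$. Covering $A$ by cubes of side $\delta$ and applying the lemma on the tripled cubes gives, for small $\delta\ge h$,
$$\|v-\rho_\delta*v\|_A\le C\delta^{k+1}h^{-k}\big(\|Xv\|+h^N\|\nabla v\|\big),\qquad v\in V_h. \tag{4}$$
On a torus, the same holds with $A$ equal to the whole torus.

## 5 The choice of the penalty parameter

**Theorem 5.1.** *Let Assumption 2.1 hold, and let the meshes be shape-regular. If $\gamma_h\to\infty$ and $\gamma_hh^{\beta_k}$ is bounded, then $u_h\to\bar u$ in $H^1(\Omega)$.*

*Proof.* By [Ern and Guermond, 2016, Section 2], there are a smooth field $n$ and $c>0$ such that $x+\delta(n(x)+cz)\in\Omega$ for all $x\in\Omega$, $|z|\le1$, and small $\delta>0$. Write $\nu:=n(x)+cz$ and $y:=x+\delta\nu$, and define
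$$M_\delta u(x):=\int\rho(z)\,u(y)\,\mathrm dz .$$
Differentiating the kernel in $\nabla M_\delta u=(I+\delta Dn)^\top M_\delta\nabla u$ gives
$$\|M_\delta u\|_1+\delta^k\|M_\delta u\|_{k+1}\le C\|u\|_1.$$
By density of $C^\infty(\overline\Omega)$, every $u\in H^1(\Omega)$ therefore satisfies
$$\|M_\delta u-u\|_1+\delta^k\|M_\delta u\|_{k+1}\to0 . \tag{5}$$

Since $X\bar u=g$,
$$\frac{XM_\delta\bar u-g}{\delta}(x)=\int\rho(z)\Big[\nabla\bar u(y)\cdot\Big(\frac{b(x)-b(y)}\delta+Dn(x)b(x)\Big)+\frac{g(y)-g(x)}\delta\Big]\mathrm dz .$$
For fixed $z$, $\nabla\bar u(y)\to\nabla\bar u$ in $L^2$, and the last quotient converges to $\nabla g\cdot\nu$ in $L^2$. By Rademacher's theorem, the quotient involving $b$ converges boundedly almost everywhere. All bounds are uniform in $z$, so the left-hand side has a limit in $L^2(\Omega)$. This limit cancels for $w_\delta:=2M_\delta\bar u-M_{2\delta}\bar u$, so that
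$$\|Xw_\delta-g\|=o(\delta).$$

Take $\delta:=h^{k/(k+1)}$, and let $v_h\in V_h$ be the interpolant of $w_\delta$ from Scott and Zhang [1990]. By (5),
$$\|v_h-w_\delta\|_1\le Ch^k\|w_\delta\|_{k+1}=o(h^k\delta^{-k})=o(\delta).$$
Hence $v_h\to\bar u$ in $H^1$ and $\gamma\|Xv_h-g\|^2=o(\gamma\delta^2)\to0$. Consequently,
$$\limsup\Big(J(u_h)+\tfrac\gamma2\|Xu_h-g\|^2\Big)\le J(\bar u).$$
Thus $(u_h)$ is bounded in $H^1$, and each weak accumulation point is feasible and optimal. It follows that $u_h\rightharpoonup\bar u$ and $J(u_h)\to J(\bar u)$. Strong convexity of $J$ gives convergence in norm. □

The condition of Theorem 5.1 cannot be relaxed by any unbounded factor.

**Theorem 5.2.** *Let $\Omega=(-1,1)^d$ and $g=0$, let the meshes be unstructured, and let $\gamma_h\to\infty$. Then $u_h\to\bar u$ in $L^2(\Omega)$ holds for all Lipschitz fields and all targets if and only if $\gamma_hh^{\beta_k}$ is bounded. If it is unbounded, there is a nowhere vanishing $C^1$ field for which convergence fails for all targets outside a closed hyperplane.*

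*Proof.* Only the last assertion remains to be shown. Put
$$\delta:=h^{k/(k+1)},\qquad K:=\Big(\frac{\delta}{\gamma^{-1/2}+h}\Big)^{1/(k+2)} .$$
Then $K$ is unbounded, and $K\delta\to0$. Choose a subsequence of meshes with $K_n\ge4^n$, $\delta_1\le1$, and $\delta_{n+1}\le4^{-n}\delta_n$. Define
$$W(p):=\frac1{20}\sum_{n\ge1}2^{-n}\delta_n\sin(\pi p/\delta_n),\qquad H(p):=p+W(p).$$
Then $W\in C^1(\mathbb R)$, $|W|\le\frac1{20}$, and $|W'|<\frac16$.

Let $\theta\colon\mathbb R\to[0,1]$ be smooth with $\theta=0$ on $(-\infty,-\frac14]$ and $\theta=1$ on $[\frac14,\infty)$. The equation $x_2=p+\theta(x_1)W(p)$ defines a $C^1$ function $p(x)$. It satisfies $Xp=0$ for the field
$$b(x):=\big(1,\ \theta'(x_1)W(p(x)),\ 0,\dots,0\big).$$

For $v\in H^1(\Omega)$, let $f_\pm(t)$ be the integral of $v(\pm x_1,t,x')$ over $x_1\in(\frac14,\frac34)$ and $x'\in(-\frac12,\frac12)^{d-2}$. The points $(-x_1,p,x')$ and $(x_1,H(p),x')$ lie on one field line. Integration along these lines gives
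$$\|f_--f_+\circ H\|_{(-1/2,1/2)}\le C\|Xv\|. \tag{6}$$
Fix a nonzero test function $\psi\ge0$ on $H((-\frac18,\frac18))$, and set $\Lambda(v):=\int\psi f_+'$. For $v=p$, one has $f_+=\frac12H^{-1}$, so $\Lambda(p)>0$. By Lemma 3.2, it suffices to show that $\Lambda(u_h)\to0$ along the subsequence.

Let $v=u_h$ on the $n$-th mesh, and let $\tilde f_\pm$ be the corresponding integrals of $\rho_{K\delta}*v$. Use (1), and (4) with $N=1$ at the scale $K\delta$. In the norm of $L^2(-\frac34,\frac34)$, this gives
$$\|f_\pm-\tilde f_\pm\|\le C\delta/K,\qquad\|\tilde f_\pm'\|\le C,\qquad\|\tilde f_\pm''\|\le C/(K\delta). \tag{7}$$

Let $\Delta_\delta f:=f(\cdot+\delta)-2f+f(\cdot-\delta)$ and $I:=(-\frac14,\frac14)$. By (1), (6), (7), and Taylor's formula, each of the functions
$$\Delta_\delta\tilde f_-,\qquad\Delta_\delta(\tilde f_--\tilde f_+\circ H),\qquad\Delta_\delta(\tilde f_+\circ H)-(\tilde f_+'\circ H)\,\Delta_\delta W$$
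has $L^2(I)$-norm at most $C\delta/K$. Hence $\|(\tilde f_+'\circ H)\Delta_\delta W\|_I\le C4^{-n}\delta$. On the other hand, the separation of the scales $\delta_j$ gives, uniformly in $p$,
$$\Delta_\delta W(p)=-\tfrac152^{-n}\delta\sin(\pi p/\delta)+O(4^{-n}\delta).$$
Therefore, $\|(\tilde f_+'\circ H)\sin(\pi\cdot/\delta)\|_I\le C2^{-n}$.

By (7), a translation by $\delta/2$ changes $\tilde f_+'\circ H$ by $O(1/K)$ in $L^2(I)$. The same estimate thus holds with the cosine on $(-\frac18,\frac18)$, and $\tilde f_+'\circ H\to0$ in $L^2(-\frac18,\frac18)$. Finally,
$$\Lambda(u_h)=\int\psi\tilde f_+'-\int\psi'(f_+-\tilde f_+)\to0.\qquad\square$$

## 6 A quadratic vector field

The field constructed above is merely $C^1$. In three dimensions, the dynamics of a polynomial field can create the required roughness. With coordinates $(x,y,z)$ and a parameter $\alpha\in(\frac12,1)$, consider
$$b(x,y,z):=(1-x^2,\ z,\ 2\alpha xz). \tag{8}$$

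**Theorem 6.1.** *Let $\Omega=(-1,1)^3$, $g=0$, and $\gamma=h^{-\beta}$, and let $b$ be given by (8). For all targets outside a closed hyperplane, which does not depend on $k$, $\beta$, or the meshes, the following holds.*

*(a) The infimum of $J$ over the feasible controls which are Lipschitz or belong to $H^2(\Omega)$ is strictly larger than $J(\bar u)$.*

*(b) If the meshes are unstructured and $\beta>(2\alpha+1)k/(k+1)$, then $\liminf\|u_h-\bar u\|>0$.*

*(c) If the meshes are quasi-uniform and $\beta>(2\alpha+1)/(2-2\alpha)$, then $\liminf\|u_h-\bar u\|>0$.*

*Proof. Step 1: a feasible control.* Set $s(x):=1-x^2$ and
$$w(x):=\frac x{2\alpha}+\Big(1-\frac1{2\alpha}\Big)s(x)^\alpha\int_0^xs(\tau)^{-\alpha}\,\mathrm d\tau .$$
This function is odd and satisfies $|w|\le1$ as well as $sw'+2\alpha xw=1$. For some $\kappa>0$,
$$w(1-t)=\frac1{2\alpha}+\kappa t^\alpha+O(t)\qquad(t\downarrow0). \tag{9}$$
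Since $w'=O(s^{\alpha-1})$ and $\alpha>\frac12$, the function $u^*:=y-zw(x)$ belongs to $H^1(\Omega)$. It satisfies $Xu^*=0$.

*Step 2: transport between two faces.* Let $x_0=1-t$ with $0<t<\frac12$, and let $(m,\zeta)\in D:=(-\frac12,\frac12)\times(\frac14,\frac12)$. For $|x|\le x_0$, put
$$z(x):=\zeta\big(s(x_0)/s(x)\big)^\alpha,\qquad\Gamma(x):=\big(x,\ m+z(x)w(x),\ z(x)\big).$$
This curve lies in $\Omega$ and satisfies $\Gamma'=b(\Gamma)/s$. The map $(x,m,\zeta)\mapsto\Gamma$ is injective with Jacobian $(s(x_0)/s(x))^\alpha$. For $v\in H^1(\Omega)$, the Cauchy-Schwarz inequality gives
$$\int_D|v(\Gamma(x_0))-v(\Gamma(-x_0))|^2\,\mathrm dm\,\mathrm d\zeta\le\|Xv\|^2\int_{-x_0}^{x_0}\frac{s(x)^{\alpha-2}}{s(x_0)^\alpha}\,\mathrm dx\le\frac Ct\|Xv\|^2. \tag{10}$$

For $\phi\in C_0^\infty(D)$, define
$$A_\pm[\phi](t):=\iint v(\pm(1-t),y,z)\,\phi\Big(y\mp\frac z{2\alpha},z\Big)\,\mathrm dy\,\mathrm dz .$$
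Fix a nonzero $\phi\ge0$, and set
$$A(t):=A_+[\phi](t)-A_-[\phi](t),\qquad\Lambda(v):=A_+[\zeta\partial_m\phi](0)+A_-[\zeta\partial_m\phi](0).$$
By the trace theorem, $\Lambda\in H^1(\Omega)^\star$. Moreover, $\Lambda(u^*)=-2\int_D\zeta\phi\neq0$. Let the target lie outside the hyperplane of Lemma 3.2.

Note that
$$\int_Dv(\Gamma(\pm x_0))\,\phi=\iint v(\pm x_0,y,z)\,\phi(y\mp zw(x_0),z)\,\mathrm dy\,\mathrm dz.$$
Expand $\phi$ by means of (9). The map $x\mapsto v(x,\cdot)\in L^2$ is bounded and $\frac12$-Hölder continuous with constant $C\|v\|_1$. Since $\alpha>\frac12$, the integral equals
$$A_\pm[\phi](t)\mp\kappa t^\alpha A_\pm[\zeta\partial_m\phi](0)+O(t\|v\|_1).$$
Together with (10), this yields
$$|A(t)-\kappa t^\alpha\Lambda(v)|\le C\big(t\|v\|_1+t^{-1/2}\|Xv\|\big). \tag{11}$$

*Step 3: proof of (a).* If $v$ is Lipschitz or in $H^2$, then $A$ is Lipschitz. If also $Xv=0$, then (11) forces $A(0)=0$ and $\Lambda(v)=0$. Hence
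$$J(v)-J(\bar u)\ge\tfrac\lambda2\|v-\bar u\|_1^2\ge c\,|\Lambda(\bar u)|^2>0.$$

*Step 4: proof of (b).* Let $v\in V_h$ and $\delta:=h^{k/(k+1)}$. In each slab $\delta<1\mp x<2\delta$, cover the part over the support of the test function by one layer of disjoint cubes of side $\delta$. For small $h$, Lemma 4.1 applies to these cubes with $N=2$, because $|b|\ge|z|\ge\frac15$ near them.

Replacing $v$ by a polynomial on each cube turns $A$ into a polynomial in $t$ of degree at most $k$. The distance of $A$ from $\mathbb P_k$ in $L^2(\delta,2\delta)$ is therefore at most $C(\|Xv\|+h^2\|v\|_1)$. The corresponding distance of $t^\alpha$ equals $c\delta^{\alpha+1/2}$ with $c>0$. By (11) and $h^2\le\delta^{3/2}$,
$$|\Lambda(v)|\le C\big(\delta^{1-\alpha}\|v\|_1+\delta^{-\alpha-1/2}\|Xv\|\big).$$
Now (1) and the assumption on $\beta$ give $\Lambda(u_h)\to0$, and Lemma 3.2 applies.

*Step 5: proof of (c).* For $v\in V_h$, an inverse inequality on the planes $x=\text{const}$ gives $|A'|\le Ch^{-1/2}\|v\|_1$ almost everywhere. Using (11) at $t$ and $2t$,
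$$|\Lambda(v)|\le C\big(t^{1-\alpha}h^{-1/2}\|v\|_1+t^{-\alpha-1/2}\|Xv\|\big).$$
Take $t=h^q$ with $1/(2-2\alpha)<q<\beta/(2\alpha+1)$. Again, $\Lambda(u_h)\to0$. □

Letting $\alpha\downarrow\frac12$ and using Theorem 5.1 gives the following.

**Corollary 6.2.** *Let $\Omega=(-1,1)^3$, $g=0$, and $\gamma=h^{-\beta}$ with $\beta>0$. On unstructured meshes, the discrete controls converge to $\bar u$ for all quadratic fields and all targets if and only if $\beta\le\beta_k$. If $\beta>2$, there are a quadratic field and a target for which convergence fails for every degree and every quasi-uniform sequence of meshes.*

## 7 Chaotic vector fields

### 7.1 A periodic model problem

On $\mathbb T^3=\mathbb R^3/2\pi\mathbb Z^3$, consider the penalized minimal-norm problem, divided by $\gamma$:
$$\mathcal F(v):=\|Xv-g\|^2+\gamma^{-1}\|v\|_1^2\to\min. \tag{12}$$
Feasibility of $Xv=g$ is not required here. Apart from the term $\gamma^{-1}\|v\|^2$, the choice $g=-b\cdot e$ gives the cell problem for the conductivity $b\,b^\top+\gamma^{-1}I$ in the direction $e$.

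In this section, $u$ and $u_h$ denote the minimizers of (12) over $H^1(\mathbb T^3)$ and $V_h$. The energy error $e_h\geq 0$ is given by
$$e_h^2:=\|X(u-u_h)\|^2+\gamma^{-1}\|u-u_h\|_1^2=\mathcal F(u_h)-\mathcal F(u).$$
Both minima are at most $\|g\|^2$. With the residual $r:=Xu-g$, this gives
$$\|r\|+\|Xu_h\|\le C,\qquad\|u\|_1+\|u_h\|_1\le C\gamma^{1/2}. \tag{13}$$

**Assumption 7.1.** *The field $b\in C^\infty(\mathbb T^3;\mathbb R^3)$ is divergence-free and nowhere zero. Its flow $\varphi_t$ has a positive Lyapunov exponent on a set of positive volume.*

By Pesin's formula, the last condition means that the flow has positive entropy with respect to volume. Examples arise by suspending the area-preserving disc maps of Katok [1979]. Regular and chaotic regions may coexist.

By Pesin [1977], there is an invariant set $E$ of positive volume on which the flow is ergodic, with exponents $\chi>0$, $0$, and $-\chi$. Fix such a set, and let $\langle\cdot\rangle$ denote the mean over $E$. Write
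$$U_tv:=v\circ\varphi_t,\qquad\Sigma_t:=\int_0^tU_sg\,\mathrm ds .$$
Let $\mathcal N$ consist of those $g\in C^\infty(\mathbb T^3)$ for which some measurable $z\colon E\to\mathbb R$ satisfies $U_tz-z=\Sigma_t-t\langle g\rangle$ a.e. on $E$ for each $t$. In other words, $Xz=g-\langle g\rangle$ has a measurable solution on $E$.

**Theorem 7.2.** *Let $b$ and $g$ be smooth, and let $\gamma=h^{-\beta}$ with $\beta>0$.*

*(a) On shape-regular meshes, $e_h\le Ch^k\gamma^{(k+1)/2}$. In particular, $e_h$ decays algebraically if $\beta<\beta_k$.*

*(b) Under Assumption 7.1, $\mathcal N$ is a proper linear subspace of $C^\infty(\mathbb T^3)$. Let $g\notin\mathcal N$. Suppose that the meshes are unstructured and $\beta>\beta_k$, or that they are quasi-uniform and $\beta>2$. Then, for every $\eta>0$ and all sufficiently small $h$,*
$$e_h\ge|\log h|^{-1/2-\eta}.$$

Assumption 7.1 is in force in the next two subsections.

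### 7.2 Consequences of hyperbolicity

The following facts are taken from Pesin [1977], [Ledrappier and Strelcyn, 1982, Proposition 3.1], and [Ledrappier and Young, 1985, Corollary 6.1.4]. They are applied to a map $\varphi_{t_0}$ which is ergodic on $E$, and to its inverse.

There is a measurable partition of $E$ such that, for almost every $x$, the atom of $x$ is a relatively compact neighborhood of $x$ in its stable curve. The conditional measures of volume have positive densities $\varrho$ with respect to arc length, and $\log\varrho$ is Lipschitz on each atom. On each atom, the unit tangent $\tau$ satisfies $|D\varphi_t\tau|\le Ce^{-\chi t/2}$ for $t\ge0$, where $C$ depends on the atom. The same holds for unstable curves in reversed time.

**Lemma 7.3.** *There are bounded measurable fields $Y^+$ and $Y^-$ with bounded distributional divergence which vanish outside $E$ and satisfy $|D\varphi_{\pm t}Y^\pm|\le e^{-\chi t/2}$ for $t\ge0$. The fields $Y^+,b,Y^-$ are linearly independent almost everywhere on $E$.*

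*Proof.* On an atom, let $\omega$ be the distance along the stable curve to the complement of the atom, truncated at $1$. Orient the curve, and set $Y^+:=\epsilon\,\omega\tau/\varrho$ with a constant $\epsilon>0$ depending measurably on the atom. Disintegration and integration by parts along the curves give $\operatorname{div}Y^+=\epsilon\,(\partial_\tau\omega)/\varrho$. All the bounds hold if $\epsilon$ is chosen small enough on each atom.

The field $Y^-$ is constructed from the unstable curves. Almost everywhere on $E$, the three fields are nonzero and belong to different Oseledets subspaces. □

For $t\ge0$ and $v\in H^1$, it follows that
$$\|Y^\pm\cdot\nabla U_{\pm t}v\|\le e^{-\chi t/2}\|\nabla v\|,\qquad|Y^\pm\cdot\nabla\Sigma_{\pm t}|\le C\|\nabla g\|_{L^\infty}. \tag{14}$$

Consider a uniformly bounded sequence $(f_n)$ of complex measurable functions on $E$. It is called *slow* if $\sup_{|s|\le1}\|U_sf_n-f_n\|_E\to0$. It is called *$\pm$-flat* if there are uniformly bounded $f_n^\pm\in H^1(\mathbb T^3)$ with
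$$\|f_n-f_n^\pm\|_E+\|Y^\pm\cdot\nabla f_n^\pm\|\to0.$$

**Lemma 7.4.** *If $(f_n)$ is slow and $+$-flat, and $(\tilde f_n)$ is $-$-flat, then $\langle f_n\tilde f_n\rangle-\langle f_n\rangle\langle\tilde f_n\rangle\to0$. In particular, a slow sequence which is flat for both signs satisfies $\|f_n-\langle f_n\rangle\|_E\to0$.*

*Proof.* Extend $f_n$ and $\tilde f_n$ by zero, and set $(Y_1,Y_2,Y_3):=(Y^+,1_Eb,Y^-)$. The distributions $\operatorname{div}(Y_1f_n)$, $\operatorname{div}(Y_2f_n)$, and $\operatorname{div}(Y_3\tilde f_n)$ form precompact sets in $H^{-1}$. Indeed, replace the functions by $f_n^+$, $\int_0^1U_sf_n\,\mathrm ds$, and $\tilde f_n^-$, respectively. This changes the divergences by null sequences in $H^{-1}$ and makes them bounded in $L^2$.

Along a subsequence, let $f$, $\tilde f$, and $\mu$ be the weak-$*$ limits of $f_n$, $\tilde f_n$, and $(f_n-f)(\tilde f_n-\tilde f)$. Slowness and ergodicity show that $f$ is constant on $E$. It remains to prove that $\mu=0$ on $E$.

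Let $x_0$ be a Lebesgue point of $\mu$ and all $Y_i$ at which the vectors $y_i:=Y_i(x_0)$ are independent. Let $\psi$ be a rescaled cutoff function on $B:=B(x_0,\varepsilon)$, and put $v_n:=\psi(f_n-f)$ and $\tilde v_n:=\psi(\tilde f_n-\tilde f)$. By precompactness, $\operatorname{div}(Y_1v_n)$, $\operatorname{div}(Y_2v_n)$, and $\operatorname{div}(Y_3\tilde v_n)$ tend to zero in $H^{-1}$, and so does $v_n$. Hence
$$\limsup_n\big(\|y_1\cdot\nabla v_n\|_{-1}+\|y_2\cdot\nabla v_n\|_{-1}+\|y_3\cdot\nabla\tilde v_n\|_{-1}\big)\le C\sum_i\|Y_i-y_i\|_B=o(\varepsilon^{3/2}).$$
All frequencies $\nu$ satisfy $1+|\nu|\le C(1+\sum_i|y_i\cdot\nu|)$, and $\|v_n\|+\|\tilde v_n\|\le C\varepsilon^{3/2}$. Parseval's identity therefore gives
$$\int\psi^2\mu=\lim_n\int v_n\tilde v_n=o(\varepsilon^3).$$
Thus $\mu(x_0)=0$. For the last assertion, take $\tilde f_n=\overline{f_n}$. □

Set $\Phi_t(\xi):=\langle e^{i\xi\Sigma_t}\rangle$. The next lemma shows that for $g\notin\mathcal N$, the integrals $\Sigma_t$ spread at least almost diffusively.

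**Lemma 7.5.** *(a) The linear space $\mathcal N$ is not all of $C^\infty(\mathbb T^3)$.*

*(b) Let $g\notin\mathcal N$ be smooth and $\eta>0$. For all large $T$, there are $t\in[0,T]$ and $0<\xi\le T^{-1/2+\eta}$ with $|\Phi_t(\xi)|\le\frac12$.*

*Proof.* (a) Let $(\psi_j)$ be a smooth nonnegative partition of unity on a lattice of spacing $2\pi/n$. Put $t:=n^{3/2}$ and $a_j:=\int_0^tU_s\psi_j\,\mathrm ds-t\langle\psi_j\rangle$. An orbit segment of duration $t$ meets at most $Cnt$ of the supports. As $\langle\psi_j\rangle\le Cn^{-3}$, the sum of the $a_j$ over these indices is at least $t/2$ for large $n$. Hence $\sum_ja_j^2\ge cn^{1/2}$ at every point.

By the Paley-Zygmund inequality and Fubini's theorem, there is a choice of signs such that $g=g_n:=\sum_j\pm\psi_j$ satisfies
$$|\Sigma_t-t\langle g\rangle|\ge cn^{1/4}\quad\text{on a subset of $E$ of volume at least $c$.} \tag{15}$$
Note that $|g|\le1$ and $|\nabla g|\le Cn$.

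Suppose that all $g_n$ belong to $\mathcal N$. With $\sigma_s:=n^{-1/4}(\Sigma_s-s\langle g\rangle)$, there are measurable $z_n$ with median zero on $E$ such that $U_sz_n-z_n=\sigma_s$. Choose smooth $\tilde z_n$ with $\tilde z_n-z_n\to0$ in measure on $E$. Let $s_n:=2\chi^{-1}\log n$, and take $T_n\ge s_n$ with $e^{-\chi T_n/2}\|\nabla\tilde z_n\|\to0$. The functions
$$z_n^\pm:=U_{\pm T_n}\tilde z_n-\sigma_{\pm T_n}+\sigma_{\pm s_n}$$
satisfy $z_n^\pm-z_n\to0$ in measure on $E$. By (14),
$$\|Y^\pm\cdot\nabla z_n^\pm\|\le o(1)+Cn^{3/4}e^{-\chi s_n/2}\to0.$$
Thus $(\arctan z_n)$ is flat for both signs, and it is clearly slow. Lemma 7.4 gives $z_n\to0$ in measure on $E$. Hence $\sigma_t=U_tz_n-z_n\to0$ in measure, which contradicts (15).

(b) Invariance of volume gives $\Phi_{t+t'}(\xi)=\langle e^{i\xi\Sigma_t}e^{-i\xi\Sigma_{-t'}}\rangle$. Consider any sequence with $\xi\to0$ and $t,t'\ge0$. By (14) and $|X\Sigma_t|\le2\|g\|_{L^\infty}$, the first factor is slow and $+$-flat, and the second is $-$-flat. Lemma 7.4 yields
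$$\sup_{t,t'\ge0}|\Phi_{t+t'}(\xi)-\Phi_t(\xi)\Phi_{t'}(\xi)|\to0\qquad(\xi\to0). \tag{16}$$

Call a pair $(t,\xi)$ of positive numbers *good* if $|\Phi_t(\xi)|\le\frac12$. Suppose that there are no good pairs with small $\xi$. By (16), $\liminf_{\xi\to0}\inf_t|\Phi_t(\xi)|^j\ge\frac12$ for every $j$, so $\inf_t|\Phi_t(\xi)|\to1$. If $c_t$ is a median of $\Sigma_t$ on $E$, the distributions of $\Sigma_t-c_t$ are therefore tight.

The identity $\Sigma_{t+s}=\Sigma_t+U_t\Sigma_s$ then shows that $c_{t+s}-c_t-c_s$ is bounded. Since $c_t$ is locally bounded, $c_t-at$ is bounded for some $a\in\mathbb R$, and $a=\langle g\rangle$ by the ergodic theorem. A real cocycle with tight distributions over an ergodic probability-preserving flow is a measurable coboundary, see [Moore and Schmidt, 1980, Section 5]. This contradicts $g\notin\mathcal N$. Hence good pairs with arbitrarily small $\xi$ exist.

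Fix an integer $m\ge2$. Since $|\Phi_t|^2$ is a real characteristic function,
$$1-|\Phi_t(\xi)|^2\le m^2\big(1-|\Phi_t(\xi/m)|^2\big).$$
For a good pair, this implies $|\Phi_t(\xi/m)|^{4m^2}\le e^{-3/2}<\frac14$. By (16), the pair $(4m^2t,\xi/m)$ is then also good, provided that $\xi$ is below a bound independent of $t$. Iteration produces good pairs $((4m^2)^jt_0,m^{-j}\xi_0)$ for all $j$. For large $T$, one of them has $t\le T$ and $\xi\le C_mT^{-\log m/\log(4m^2)}$. It remains to choose $m$ large. □

### 7.3 Fine structure of the residual

Let $v_{>R}$ be the part of the Fourier series of $v$ with frequencies $|\nu|>R$, where $R\ge1$. For $R'\ge4R$, let $\Pi$ be the Fourier multiplier whose symbol $\pi(\nu)$ equals $1$ for $|\nu|\le2R$, equals $0$ for $|\nu|\ge R'$, and is affine in $\log|\nu|$ in between. For every $N$,
$$\|(X\Pi-\Pi X)v\|\le\frac{C}{\log(R'/2R)}\|v_{>R}\|+C_NR^{-N}\|v\|. \tag{17}$$
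Indeed, the matrix entries of the commutator are $i\,\hat b(\nu-\nu')\cdot\nu'\,(\pi(\nu')-\pi(\nu))$, and
$$|\nu'|\,|\pi(\nu')-\pi(\nu)|\le\frac{(1+|\nu-\nu'|)^2}{\log(R'/2R)}.$$
For $|\nu'|\le R$, the entries vanish unless $|\nu-\nu'|\ge R$. Young's inequality and the rapid decay of $\hat b$ give (17).

The following statement concerns the exact solution and does not involve any discretization.

**Proposition 7.6.** *Let Assumption 7.1 hold, let $g\notin\mathcal N$ be smooth, and let $0<\eta<\frac12$. For all large $\gamma$,*
$$\|r_{>\gamma^{1/2-\eta}}\|\ge(\log\gamma)^{-1/2-\eta}.$$

*Proof.* Suppose that the estimate fails along a sequence $\gamma\to\infty$. Put $L:=\log\gamma$, $R:=\gamma^{1/2-\eta}$, $R':=\gamma^{1/2-\eta/2}$, and $q:=\Pi r$.

Since $\operatorname{div}b=0$, the optimality condition of (12) is $Xr=\gamma^{-1}(1-\Delta)u$. By (13), $\|\Pi Xr\|\le C\gamma^{-1}R'\|u\|_1\le C\gamma^{-\eta/2}$. Together with (17), this gives
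$$\|r-q\|\le L^{-1/2-\eta},\qquad\|Xq\|\le CL^{-3/2-\eta},\qquad\|\nabla q\|\le C\gamma^{1/2}.$$
Let $T:=2L/\chi$. From $U_su-u=\Sigma_s+\int_0^sU_{s'}r\,\mathrm ds'$, it follows that
$$\|U_su-u-\Sigma_s-sq\|+T\|U_sq-q\|\le CL^{1/2-\eta},\qquad|s|\le T. \tag{18}$$

By Lemma 7.5, there are $t\in[0,T]$ and $0<\xi\le T^{-1/2+\eta/2}$ with $|\Phi_t(\xi)|\le\frac12$. After multiplication by $\xi$, the right-hand side of (18) tends to zero. Hence, up to null sequences in $L^2$,
$$e^{i\xi u}=\exp\big(i\xi[U_{\pm T}(u\mp Tq)-\Sigma_{\pm T}]\big),\qquad e^{i\xi tq}=\exp(i\xi t\,U_{\pm T}q).$$
By (13), (14), and $e^{-\chi T/2}=\gamma^{-1}$, the derivatives of the right-hand sides along $Y^\pm$ have norm at most $C\xi(1+L\gamma^{-1/2})$. Thus $(e^{i\xi u})$ and $(e^{i\xi tq})$ are flat for both signs. They are also slow, because $\xi\|Xu\|+\xi t\|Xq\|\to0$.

By Lemma 7.4, both sequences are asymptotically constant in $L^2(E)$. By (18), the same is then true for
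$$e^{i\xi\Sigma_t}=(U_te^{i\xi u})\,e^{-i\xi u}e^{-i\xi tq}+o(1).$$
Hence $|\Phi_t(\xi)|\to1$, a contradiction. □

### 7.4 Proof of Theorem 7.2

(a) By elliptic regularity, $u$ is smooth. Test the optimality condition with $(1-\Delta)^ju$. The commutator of $X$ and $(1-\Delta)^j$ has order $2j$, so
$$\|r\|_j^2+\gamma^{-1}\|u\|_{j+1}^2\le C\|r\|_j\big(\|g\|_j+\|u\|_j\big).$$
Thus $\|u\|_{j+1}\le C\gamma^{1/2}(1+\|u\|_j)$. By (13) and induction, $\|u\|_{k+1}\le C\gamma^{(k+1)/2}$. Céa's lemma gives $e_h\le Ch^k\|u\|_{k+1}$.

(b) The first assertion is Lemma 7.5(a). By Proposition 7.6, it suffices to find $a<\beta/2$ and $\sigma>0$ such that
$$\|r_{>8R}\|\le e_h+Ch^{\sigma/2}\qquad\text{for }R:=h^{-a}. \tag{19}$$
Fix an integer $N\ge\beta/2+1$, so that $h^N\|\nabla u_h\|\le Ch$ by (13).

*Unstructured meshes and $\beta>\beta_k$.* Choose $k/(k+1)<a<\min\{1,\beta/2\}$, and put $\sigma:=a(k+1)-k$. Apply (4) with $\delta=C_0/R$, where $C_0$ is so large that the symbol of convolution with $\rho_\delta$ has modulus at most $\frac12$ for $|\nu|>R$. By (13),
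$$\|(u_h)_{>R}\|\le2\|u_h-\rho_\delta*u_h\|\le Ch^\sigma .$$
Let $w:=\Pi u_h$ with $R'=4R$. The operator $\Pi$ is a contraction on $L^2$ and on $H^1$. By (13), (17), and the smoothness of $g$, one obtains $\mathcal F(w)\le\mathcal F(u_h)+Ch^\sigma$. Consequently,
$$\|r-(Xw-g)\|^2\le\mathcal F(w)-\mathcal F(u)\le e_h^2+Ch^\sigma.$$
The function $w$ has no frequencies above $4R$, and $b$ and $g$ are smooth. Hence $\|(Xw-g)_{>8R}\|$ decays faster than any power of $h$. This proves (19).

*Quasi-uniform meshes and $\beta>2$.* Choose $1<a<\min\{2,\beta/2\}$, and put $\sigma:=a-1$. Elementwise Taylor expansion of $b$ gives a piecewise polynomial $p_h$ of fixed degree with $\|Xu_h-p_h\|\le Ch$ and $\|p_h\|\le C$. For $|y|\le h$, inverse inequalities give
$$\|p_h(\cdot+y)-p_h\|\le C(|y|/h)^{1/2}.$$
Averaging the square of this estimate over $|y|\le1/R$ and using Parseval's identity yields $\|(p_h)_{>R}\|\le Ch^{\sigma/2}$. Since $\|r-(Xu_h-g)\|\le e_h$, estimate (19) follows. □

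**Remark 7.7.** The exponent $\frac12$ in Theorem 7.2(b) cannot be improved whenever $\|\Sigma_t\|^2\le Ct$. The function $v:=-\int_0^T(1-t/T)U_tg\,\mathrm dt$ satisfies $Xv-g=-\Sigma_T/T$ and $\|v\|_{k+1}\le Ce^{CT}$. Interpolating it for $T=c|\log h|$ with small $c$ gives $e_h^2\le\mathcal F(u_h)\le C/|\log h|$.

**Remark 7.8.** The finite element lower bounds concern standard Lagrange spaces on quasi-uniform meshes. For meshes which violate the angle condition of Definition 3.1, such as field-aligned ones, the range $\beta_k<\beta\le2$ is not decided here. The endpoint $\beta=\beta_k$ is covered by Theorem 5.1, whereas Theorem 7.2 gives no rate for it.
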